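# Tight Lower Bounds for Feasibility and Stationarity in Nonconvex Constrained Optimization in Every Dimension n ≥ 9

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the first-order oracle complexity of smooth equality-constrained nonconvex optimization, including its dependence on the dimension $n$. Under the bound $\|\nabla f\|_\infty\le G$, Shi and Wang proved deterministic lower and upper bounds that differ by a factor of up to $n$. We close this gap. For every $n\ge9$ and all sufficiently small $\epsilon$, reaching $\epsilon$-stationarity takes
$$\Theta\Big(\big(L_f+\tfrac{\sqrt n\,GL_c}{\sigma}\big)\big(\Delta_f+\tfrac{\sqrt n\,G\Delta_c}{\sigma}\big)\epsilon^{-2}\Big)$$
oracle calls, with absolute constants, even for randomized methods. The corresponding formula holds for every $\ell_p$ gradient bound, and we also obtain tight randomized bounds for feasibility and for approximate KKT points. The main tool is a smooth function of $d+1\ge8$ variables on which a prescribed descent takes $\Omega(T)$ queries, although its gradient norm varies only by a factor $O(T^{3/d}\log^2T)$ over the whole space.

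## 1 Introduction

This paper concerns the number of first-order oracle calls needed to solve
$$\min_{x\in\mathbb R^n}f(x)\quad\text{subject to}\quad c(x)=0\tag{1}$$
approximately, where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and need not be convex.

Without constraints, a gradient of norm $\epsilon$ costs $\Theta(L\Delta\epsilon^{-2})$ calls in high dimension [2]. With constraints there are two residuals to reduce, the constraint violation and the gradient of the Lagrangian. Shi and Wang [9] analyzed them separately. Their parameters are the Lipschitz constants $L_f,L_c$ of $\nabla f,\nabla c$, a lower bound $\sigma$ on the singular values of $\nabla c$, the initial gap $\Delta_f$, the initial violation $\Delta_c$, and a bound $\|\nabla f\|_\infty\le G$. Put
$$N(\Gamma)=\Big(L_f+\frac{\Gamma L_c}{\sigma}\Big)\Big(\Delta_f+\frac{\Gamma\Delta_c}{\sigma}\Big)\epsilon^{-2}.\tag{2}$$
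They showed that deterministic methods need $\Omega(N(G))$ calls for stationarity in sufficiently high dimension, and that $O(N(\sqrt n\,G))$ calls suffice. The two expressions differ by a factor of up to $n$. Their hard instance has $n=\Omega(N(G)^2)$, so in its dimension the gap can exceed the lower bound itself.

We prove that the randomized complexities, under a global Jacobian bound, are
$$\begin{aligned}
\epsilon\text{-feasibility }(n\ge8):&\quad\Theta\Big(\frac{L_c\Delta_c}{\sigma^2}+\log\log\frac{\sigma^2}{L_c\epsilon}\Big),\\
\epsilon\text{-stationarity }(n\ge9):&\quad\Theta\big(N(\sqrt n\,G)\big).
\end{aligned}$$
The parameter ranges are given in Theorems 1 and 2. For stationarity, the range covers every choice of the problem constants with $N>0$ once $\epsilon$ is small.

There are two obstacles. First, $N(\sqrt n\,G)$ can be much larger than $n$, so a chain that spends one coordinate per query is too short. Second, the unconstrained hard functions of [2, 12] have gradients as large as $\sqrt{L\Delta}$, up to constants. Placing one of them in the objective therefore restricts $G$, and the restriction does not disappear as $\epsilon\to0$. We construct a function that has low dimension and small gradient simultaneously.

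### 1.1 Related work

**Lower bounds for unconstrained optimization.** Carmon et al. [2] proved the $\Omega(L\Delta\epsilon^{-2})$ bound in a dimension that grows with $1/\epsilon$. Low-dimensional bounds based on hidden descent paths go back to Vavasis [10]; see also [1]. Zhou, Liu and Suzuki [12] recently obtained $\Omega(\epsilon^{-2})$ for randomized methods in dimension seven. Ou, Paudice and Wang [7] obtained it up to logarithms in dimension six and gave faster methods below six.

Our hard function adapts the architecture of [12], which consists of a time coordinate, nested platforms with random entrances and exits, and a channel joining them. We also use their candidate-query argument. The new features are a cap on the ratio of consecutive scales, a choice of widths that turns this cap into a small gradient bound, estimates that stay uniform as the dimension grows, and the absence of small gradients anywhere.

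**Upper bounds for constrained nonconvex optimization.** Exact-penalty methods with $O(\epsilon^{-2})$ complexity were analyzed in [3], and two-phase estimates for nondegenerate equations in [6]. The upper bounds that we match are those of [9], and we claim no novelty for them.

**Lower bounds for constrained nonconvex optimization.** The results of [5], which follow the convex results of [8], concern affine constraints accessed through matrix-vector products. The closest work is [9]. We use its way of coupling objective and constraint through one extra variable, and its formula for the resulting residual. Its feasibility bound assumes regularity only at the queried points. Yudin and Gasnikov [11] proved the term $L_c\Delta_c/\sigma^2$ under global regularity, for methods obeying a span condition and in growing dimension.

### 1.2 Contributions

(i) **Exact dimension dependence.** For $\|\nabla f\|_p\le G$ with $1\le p\le\infty$, the stationarity complexity is $\Theta(N(\Gamma))$, where $\Gamma=n^{\max\{0,1/2-1/p\}}G$ (Theorems 2 and 3).

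(ii) **The range of validity.** With $N=N(\Gamma)$, the formula holds once $\Gamma/\epsilon\gtrsim N^{3/(n-2)}\log^3N$. For affine constraints it fails when $1\le\Gamma/\epsilon\le N^{1/(n-1)}/\log^3N$ and $N\to\infty$ (Proposition 2).

(iii) **Feasibility and KKT accuracy.** We obtain tight bounds for arbitrary randomized methods, in fixed dimension and on one globally regular class (Theorem 1 and Corollary 1).

## 2 Preliminaries

Unmarked norms are Euclidean or operator norms, $B(q,r)$ is a closed ball, and $\log$ is natural. The letter $C$ denotes absolute constants. Constants in $O,\Omega,\Theta$ are also absolute, and we do not optimize them. Bounds on second derivatives hold almost everywhere.

### 2.1 Problem class

**Definition 1.** Let $p\in[1,\infty]$, $G,\sigma>0$ and $L_f,L_c,\Delta_f,\Delta_c\ge0$. The class $\mathcal P_p^n$ consists of the instances $(f,c,x_0)$ of (1), with $1\le m\le n$, such that:

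1. $\|\nabla f(x)\|_p\le G$ and $\sigma_{\min}(\nabla c(x))\ge\sigma$ for all $x$;
2. $\nabla f$ is $L_f$-Lipschitz and $\nabla c$ is $L_c$-Lipschitz;
3. the feasible set is nonempty, $\|c(x_0)\|\le\Delta_c$, and $f(x_0)-f^\star\le\Delta_f$, where $f^\star=\inf\{f(x):c(x)=0\}$.

For $p=\infty$ this is the globally regular part of the class in [9]. From now on,
$$\Gamma=n^{\max\{0,\,1/2-1/p\}}G,\qquad N=N(\Gamma).$$
Every instance satisfies $\|\nabla f\|\le\Gamma$.

### 2.2 Local oracle and randomized first-order methods

A call at $x$ returns $(f(x),\nabla f(x),c(x),\nabla c(x))$. A method knows $x_0$ and the class parameters. Each query is an arbitrary measurable function of the earlier answers and a random seed.

### 2.3 Accuracy conditions and oracle-complexity measures

As in [9], $x$ is *$\epsilon$-feasible* if $\|c(x)\|\le\epsilon$, and *$\epsilon$-stationary* if
$$\mathcal R_{\rm stat}(x):=\min_\lambda\|\nabla f(x)+\nabla c(x)^\top\lambda\|\le\epsilon .$$
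Let $\mathcal T^{\rm feas}_\epsilon$ be the least number of calls within which some method queries an $\epsilon$-feasible point with probability at least $1/2$ on every instance of $\mathcal P_p^n$. Define $\mathcal T^{\rm stat}_\epsilon$ likewise, and define $\mathcal T^{\rm KKT}(\epsilon_c,\epsilon)$ for points that are both $\epsilon_c$-feasible and $\epsilon$-stationary. All three numbers are at least one. Allowing an unqueried output changes them by at most one.

To prove a lower bound it suffices to give a random instance on which every method succeeds with probability at most $1/4$.

### 2.4 A multiscale construction with controlled gradient

**Proposition 1.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $d\ge7$ and $L,\delta,D>0$, and suppose $Q:=LD/\delta^2\ge C_0$. Then there is a random function $\psi:\mathbb R^{d+1}\to\mathbb R$ such that:*

*(i) $\psi(0)=0$ and $\nabla\psi$ is $L$-Lipschitz;*

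*(ii) $\delta\le\|\nabla\psi(x)\|\le C_0\,\delta\,Q^{3/d}\log^2Q$ for all $x$;*

*(iii) a randomized method that evaluates $(\psi,\nabla\psi)$ at most $c_0Q$ times queries a point with $\psi\le-D$ with probability at most $1/4$.*

We first build an unscaled function $h(t,y)$, with time $t\in\mathbb R$ and $y\in\mathbb R^d$. For $t\ge0$, it decreases with $t$ along a hidden curve, while the flat regions around the curve slope the other way. The growing difference in height is divided among nested wells of different widths, so that no wall is steep.

**Wells.** Let $\theta(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Put $S(s)=\int_0^s\theta$. Then $S=0$ for $s\le0$, and $s-\frac12\le S(s)\le s$ for $s\ge0$, with $S(s)=s-\frac12$ for $s\ge1$.

The *well* with center $q$ and radius $\rho$ is
$$W_{q,\rho}(y)=\theta\big(2-2\|y-q\|/\rho\big).$$
Its support is $B(q,\rho)$, and it equals $1$ on its *plateau* $B(q,\rho/2)$. Since $\min\{\theta,1-\theta\}\le\theta'/3$,
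$$\min\{W,1-W\}\le\rho\|\nabla_yW\|/6.\tag{3}$$
Suppose that $q$ and $\rho$ depend on $t$, with
$$\|\dot q\|+|\dot\rho|\le1,\qquad\|\ddot q\|+|\ddot\rho|\le C/\rho.\tag{4}$$
The well is a fixed radial function of $u=(y-q)/\rho$, constant near $u=0$ and supported in the unit ball. Also $\partial_tu=-(\dot q+\dot\rho u)/\rho$. The chain rule therefore gives, uniformly in $d$,
$$|\partial_tW|\le\|\nabla_yW\|\le3/\rho,\qquad\|\nabla^2_{(t,y)}W\|\le C/\rho^2.\tag{5}$$

**Scales.** Let $T$ exceed a large absolute constant. Set
$$R_0=2^{200},\qquad\beta_k=\min\{R_{k-1}^{1/4},\,R_0T^{1/d}\},\qquad R_k=\beta_kR_{k-1},\qquad T_k=\min\{k^2R_{k+1},T\}.$$
Let $K$ be the least $k$ with $T_k=T$. Since $\beta_k\ge2^{50}$ and $R_K<T$, we have $4\le K\le\log T$. The cap on $\beta_k$ and the inequality $R_{j+3}\le R_j^{125/64}$ give, for $0\le j\le K-2$,
$$T_{j+2}/R_j\le CT^{3/d}\log^2T,\qquad T_{j+2}/R_j^2\le C.\tag{6}$$
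We also have
$$12\,T_k\,(16/\beta_k)^d\le1/8\qquad(2\le k\le K).\tag{7}$$
If $\beta_k=R_0T^{1/d}$, this follows from $T_k\le T$. Otherwise, $d\ge7$ and $R_{k+1}\le R_{k-1}^{25/16}$ bound the left side by $12\cdot16^7k^2R_{k-1}^{-3/16}$. This is less than $1/8$ because $R_{k-1}\ge2^{150+50k}$.

**Blocks and waypoints.** Put $b_2=0$ and $\mu_2=1$. For $3\le k\le K$, put $b_k=\lceil T_k/\mu_{k-1}\rceil$ and $\mu_k=b_k\mu_{k-1}$. Then
$$T_k\le\mu_k\le1+T_3+\dots+T_k\le3T_k.$$
Consider an ordered tree whose nodes are called *blocks*. The root has level $K$, and a block of level $k$ has $b_k$ children of level $k-1$. The subtree of a level-$k$ block has $\mu_k/\mu_j$ blocks of level $j$, hence at most $2\mu_k\le6T_k$ blocks in all.

Each block $v$ has a *center* $q_v$ and an *exit* $e_v$ in $\mathbb R^d$. The root has center $0$. If $v$ has level $k$, then its exit and the center of each of its children have the form
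$$q_v+(R_k/8)\,\xi,$$
each with its own independent $\xi$, uniform in the unit ball.

List these *waypoints* recursively: first $q_v$, then the waypoints of the children's subtrees in order, and last $e_v$. Call the list $w_0=0,w_1,\dots,w_{M-1}$, and let $\xi_j$ be the variable used for $w_j$. Let $\xi_M$ be one more independent variable of the same law. We have $M\ge2T$. The subtree of a level-$k$ block $v$ contributes at most $12T_k$ consecutive waypoints, and they all lie in $B(q_v,R_k/4)$.

**Schedule.** A nonroot block of level $k$ occupies a time interval divided as follows:
$$\text{opening, travel, child, travel, }\dots\text{, child, travel, fading, merging}.$$
There are $b_k$ children and $b_k+4$ other *phases*. Each of these phases lasts $2R_k$, and each travel leads from one waypoint to the next. The root has only travels and children, and they fill an interval $[R_K,Z)$. All intervals are closed on the left and open on the right.

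A level-$k$ block lasts at most $\mu_k\sum_{j\le k}2(b_j+4)R_j/\mu_j$. The summands are bounded by absolute constants for $j=2,3$, and by $10/(j-1)^2$ for $j\ge4$. Hence the block lasts at most $CT_k$, and $Z<C_1T$ for an absolute constant $C_1\ge1$.

**The function.** For the root, put $B_v=0$ and
$$a_v(t)=a(t):=R_{K-1}+2t+2S(-t).$$
For a nonroot block $v$ of level $k$, with parent $v'$ and starting time $t_v$, put
$$a_v(t)=R_{k-1}+2(t-t_v),\qquad B_v=a_{v'}(t_v)-R_{k-1}\ge0.$$
During $v$ we have $B_v+a_v=a_{v'}$, $a_v\le CT_k$ and $B_v\le CT_{k+1}$.

In a phase starting at time $t'$, let $\vartheta=\theta((t-t')/(2R_k))$, and write $[r\to r']=(1-\vartheta)r+\vartheta r'$. With $q=q_v$ and $e=e_v$, define
$$H_v=\begin{cases}
B_vW_{q,[R_{k-1}\to R_k]}+a_vW_{q,[R_{k-1}\to R_{k-2}]}&\text{opening},\\
B_vW_{q,R_k}+a_vW_{[w_{j-1}\to w_j],R_{k-2}}&\text{travel to }w_j,\\
B_vW_{q,R_k}+H_u&\text{child }u,\\
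B_v(1-\vartheta)W_{q,R_k}+B_v\vartheta W_{e,R_{k-1}}+a_vW_{e,R_{k-2}}&\text{fading},\\
B_vW_{e,R_{k-1}}+a_vW_{e,[R_{k-2}\to R_{k-1}]}&\text{merging}.
\end{cases}\tag{8}$$
Let $H=H_{\rm root}$ on $[R_K,Z)$, and $H=a(t)W_{0,R_{K-2}}$ for $t<R_K$. For $t\ge Z$, let $H=a(t)W_{q(t),\rho(t)}$, where
$$q(t)=w_{M-1}+\tfrac Z4S(t/Z-1)\,\xi_M,\qquad\rho(t)=R_{K-2}\big(1+S(t/Z-1)\big).\tag{9}$$
Finally, define
$$h(t,y)=a(t)-t+V(t,y)-H(t,y),\qquad V(t,y)=S\big(\|y\|-1-S(t)\big).$$

We call the well $W_{q_v,R_k}$ in lines 2–4 of (8) the *room* of $v$. Apart from rooms, at most two wells are present at any time, and they are concentric. We call them *active*. The active well with coefficient $a_v$ is the *tip*. Its coefficient is at least its radius.

The bound on the waypoints gives the following nesting property. The support of each room lies in the plateau of every larger room present, and the supports of the active wells lie in the plateau of every room present.

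The coefficients of the wells are nonnegative and sum to $a(t)$. Thus $h\ge-t$ everywhere. Also $h(0)=0$, and $h>0$ wherever $t\ge0$ and $H=0$. Consequently,
$$h(t,y)<-Z\ \Longrightarrow\ t>Z\text{ and }y\text{ lies in the support of the tip}.\tag{10}$$

**Lemma 1.** *For every realization, $\nabla h$ is $\ell$-Lipschitz for an absolute constant $\ell\ge1$, and $1/3\le\|\nabla h\|\le CT^{3/d}\log^2T$ everywhere.*

*Proof.* At the ends of each phase, $\dot\vartheta=0$. Hence $H_v$ agrees to first order with $a_{v'}W_{q_v,R_{k-1}}$ at the start of $v$, and with $a_{v'}W_{e_v,R_{k-1}}$ at its end. These are the tips of the adjacent travels of the parent. The remaining junctions in (8) and (9) match directly, so $h$ is $C^1$.

*Upper bounds.* All wells satisfy (4). By (5), a term $A(t)W$ has gradient at most $|\dot A|+CA/\rho$ and Hessian at most $|\ddot A|+C|\dot A|/\rho+CA/\rho^2$. There are three kinds of terms.

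- For $t<Z$, a tip of level $k$ has $\rho\ge R_{k-2}$, $A\le CT_k$ and $|\dot A|,|\ddot A|\le3$.
- For $t\ge Z$, the tip has $A\le3t$, $\dot A=2$ and $\rho\ge R_{K-2}\max\{1,t/(2Z)\}$. Hence $A/\rho^i\le CT_K/R_{K-2}^i$ for $i=1,2$.
- The other wells of a nonroot level-$k$ block have $\rho\ge R_{k-1}$ and $A+R_k|\dot A|+R_k^2|\ddot A|\le CT_{k+1}$.

By (6), each term has gradient at most $CT^{3/d}\log^2T$ and Hessian at most $C$. A room with constant coefficient has nonzero derivatives only on its annulus, and these annuli are disjoint. So at most four wells contribute at any point. The first two derivatives of $a(t)-t+V$ are bounded by $C$. This proves both upper bounds.

*Lower bound for $t\le0$.* If $\|y\|\le2$, then $\partial_th=-1$. If $\|y\|\ge2$, then $V$ has radial derivative $1$, and $-H$ is radially nondecreasing. In both cases $\|\nabla h\|\ge1$.

*Lower bound for $t>0$.* For $t<R_K$, the term $V$ is concentric with the only well. For $t\ge R_K$, it vanishes on $\{\|y\|\le t\}$, and this set contains all supports. Together with nesting, this shows that the nonzero $y$-gradients of the terms of $V-H$ at any given point all have the same direction. Their norms therefore sum to $\eta:=\|\nabla_yh\|$.

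Using (5) and $|\partial_tV|\le\|\nabla_yV\|$, we obtain
$$\partial_th=1-2W_{\rm tip}+F+E,\qquad|E|\le\eta.$$
Here $F=B_v\dot\vartheta\,(W_{q_v,R_k}-W_{e_v,R_{k-1}})$ during fading, and $F=0$ otherwise. By nesting, $F\ge0$, and $F=0$ on the support of the tip.

The coefficient of the tip is at least its radius, so (3) gives $\min\{W_{\rm tip},1-W_{\rm tip}\}\le\eta/6$. Therefore $|1-2W_{\rm tip}+F|\ge1-\eta/3$, and
$$\|\nabla h\|\ge\max\{\eta,\,1-4\eta/3\}\ge3/7.\qquad\square$$

We now bound what a query can reveal. Divide time into *stages*. Stage $0$ is $t<R_K$ and stage $M$ is $t\ge Z$. For $1\le j<M$, stage $j$ begins with the travel to $w_j$ and lasts until the next stage begins. On stage $j$, the wells, and hence $h$ and $\nabla h$, depend only on $\xi_{\le j}=(\xi_1,\dots,\xi_j)$.

Fix $i<M$, and call $w_0,\dots,w_i$ *known*. A point $(t,y)$ is an *$i$-hit* if both of the following hold:

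- it lies in a stage $j\ge i+2$;
- $y$ lies in the support of some well present at time $t$ that is not a room with known center.

At a point in a stage $j\ge i+2$ that is not an $i$-hit, $h$ and $\nabla h$ can be computed from $\xi_{\le i}$ by keeping only the rooms with known center.

**Lemma 2.** *Fix $\xi_{\le i}$ and a point $x=(t,y)$ in a stage $j\ge i+2$. Then*
$$(j-i)\,\mathbb P(x\text{ is an }i\text{-hit}\mid\xi_{\le i})\le1/8.$$

*Proof.* We find a level $k'$ with $j-i\le12T_{k'}$, and an index $l>i$ with the following property: when all variables other than $\xi_l$ are fixed, a hit confines $\xi_l$ to a ball of radius $16/\beta_{k'}$. The claim then follows from (7).

Suppose first that $j<M$. Let $v$ be the deepest block with known center whose interval contains $t$, and let $k$ be its level. Then $j-i\le12T_k$, and $t$ is not in the opening of $v$. We take $k'=k$ except in case 5.

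1. If $t$ lies in a child $u$, a hit requires $\|y-q_u\|\le R_{k-1}$. Use the variable of $q_u$, which is not known.
2. If $t$ lies in the fading or merging of $v$, a hit requires $\|y-e_v\|\le R_{k-1}$. Use the variable of $e_v=w_j$.

Otherwise $t$ lies in a travel of $v$, and a hit requires
$$\|y-(1-\vartheta)w_{j-1}-\vartheta w_j\|\le R_{k-2}.$$
Since $w_{j-1}$ is not known, it is the exit of a child $u$ of $v$.

3. If $\vartheta\ge1/2$, use $\xi_j$. Its coefficient is at least $R_k/16$.
4. If $\vartheta<1/2$ and $q_u$ is not known, use the variable of $q_u$. It translates $w_{j-1}$, does not affect $w_j$, and has coefficient at least $R_k/16$.
5. If $\vartheta<1/2$ and $q_u$ is known, use $\xi_{j-1}$. Its coefficient is at least $R_{k-1}/16$. Here $w_i,\dots,w_{j-1}$ all belong to the subtree of $u$, so $j-i\le12T_{k-1}$. Take $k'=k-1$.

If $j=M$, take $k'=K$. In (9), use $\xi_{M-1}$ when $t\le2Z$ and $\xi_M$ when $t>2Z$. In both cases the confining ball has radius at most $12R_{K-2}/R_K$. $\square$

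*Proof of Proposition 1.* We use the candidate-query argument of [12, Lemma 12]. Fix the seed of the method, and extend the method so that it is defined on all histories and never stops.

Maintain a pointer, starting at $0$, until it reaches $M$. Suppose the pointer equals $i$ and the next query lies in stage $j$. Move the pointer to $j$ if the query is an $i$-hit, and to $i+1$ otherwise. By (10), a query with $h<-Z$ brings the pointer to $M$.

For each $i<M$, simulate this process from $\xi_{\le i}$ alone. While the pointer equals $i'<i$, treat queries in stages at most $i$ truthfully. Treat queries in later stages as though they were not $i'$-hits. The simulated pointer reaches exactly $i$. Let $X_i$ be the next query and $j_i$ its stage. Both are functions of $\xi_{\le i}$.

If the true pointer ever equals $i$, then no earlier query in a stage beyond $i$ was a hit. Up to that moment the true run coincides with the simulation, so its next query is $X_i$. The total advance of the pointer caused by hits is therefore at most
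$$\sum_{i<M}(j_i-i)\,\mathbf 1\{X_i\text{ is an }i\text{-hit}\}.$$
By Lemma 2, this sum has expectation at most $M/8$. Reaching $M$ within $T\le M/2$ queries requires it to be at least $M/2$. By Markov's inequality, this has probability at most $1/4$.

Finally, set $r=3\ell\delta/L$, $T=Q/(9\ell C_1)$ and $\psi(x)=3\delta r\,h(x/r)$. Lemma 1 gives (i) and (ii). Since $3\delta rC_1T=D$, the inequality $\psi(x)\le-D$ implies $h(x/r)<-Z$. This gives (iii). $\square$

## 3 Lower bound for feasibility

Throughout this section we take $f\equiv0$ and $x_0=0$, and assume
$$L_c>0,\qquad\Delta_c\ge\sigma^2/L_c,\qquad0<\epsilon\le\sigma^2/(16L_c).\tag{11}$$

### 3.1 Feasibility lower bound I: Global phase

**Lemma 3.** *If $n\ge8$, then $\mathcal T_\epsilon^{\rm feas}=\Omega(L_c\Delta_c/\sigma^2)$.*

*Proof.* The claim is trivial when $L_c\Delta_c/\sigma^2<2C_0$. Otherwise apply Proposition 1 with $d=7$, $L=L_c$, $\delta=\sigma$ and $D=\Delta_c/2$. Put $c(x)=\Delta_c+\psi(x_1,\dots,x_8)$.

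We have $\|\nabla c\|\ge\sigma$ everywhere. Hence $c$ tends to $-\infty$ along its negative gradient flow and has a zero, so the instance lies in $\mathcal P_p^n$. Every $\epsilon$-feasible point has $\psi\le-D$, and Proposition 1(iii) applies. $\square$

### 3.2 Feasibility lower bound II: Local phase

The next lemma replaces the resisting oracle of [9, Lemma 2] by a fixed distribution.

**Lemma 4.** *For every $n\ge1$, $\mathcal T_\epsilon^{\rm feas}=\Omega\big(\log\log(\sigma^2/(L_c\epsilon))\big)$.*

*Proof.* Let $J=\lfloor\log_3\log_{100}(\sigma^2/(L_c\epsilon))\rfloor$. We may assume $J\ge1$. Put $r_1=1/100$ and $r_{k+1}=r_k^3$. Draw independent $\eta_k$ uniformly from $[-r_k^2,r_k^2]$. Let $s_0=0$ and $s_k=\eta_1+\dots+\eta_k$, and define on $\mathbb R$
$$g(t)=t-\sum_{k=1}^J\eta_kW_{s_{k-1},r_k}(t).$$
The interval $B(s_k,r_{k+1})$ lies in the plateau of the $k$th well. Thus the transition regions are disjoint, $g'\ge1/2$, $|g''|\le24$ and $g(s_J)=0$. Also $|g(0)|\le2\cdot10^{-4}$.

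Suppose $k\le J$ and $|t-s_k|>r_{k+1}$. Then $g(t)$ and $g'(t)$ depend only on $\eta_1,\dots,\eta_k$. Moreover $|t-s_J|\ge r_{k+1}/2$, so $|g(t)|\ge r_{J+1}/4$.

Fix the seed, and call the $k$th query $t_k$ *far* if $|t_k-s_k|>r_{k+1}$. By induction, the event that the first $k-1$ queries are far is determined by $\eta_1,\dots,\eta_{k-1}$, and on this event so is $t_k$. Conditionally on these variables, $t_k$ fails to be far with probability at most $r_{k+1}/r_k^2=r_k$. Hence all of the first $J$ queries are far with probability greater than $3/4$.

Now take
$$c(x)=\frac{96\sigma^2}{L_c}\,g\Big(\frac{L_cx_1}{48\sigma}\Big).$$
This instance belongs to $\mathcal P_p^n$. Far queries have $|c|\ge24(\sigma^2/L_c)100^{-3^J}>\epsilon$. $\square$

### 3.3 Feasibility lower bound and tightness

**Theorem 1.** *Under (11), for every $n\ge8$,*
$$\mathcal T_\epsilon^{\rm feas}=\Theta\Big(\frac{L_c\Delta_c}{\sigma^2}+\log\log\frac{\sigma^2}{L_c\epsilon}\Big).$$

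*Proof.* The lower bound follows from Lemmas 3 and 4. For the upper bound we use [9, Theorem 2]. It states that, for an $L_c$-Lipschitz Jacobian with $\sigma_{\min}\ge\sigma$ and for $\epsilon<\sigma^2/(2L_c)$, the damped Newton method reaches an $\epsilon$-feasible point within $\lceil2L_c\Delta_c/\sigma^2\rceil+\lceil\log_2\log_2(2\sigma^2/(L_c\epsilon))\rceil$ iterations. $\square$

## 4 Lower bound for stationarity

We assume $n\ge9$, $N\ge3$, and one of the two conditions
$$\Gamma/\epsilon\ge C_*N^{3/(n-2)}\log^3N,\tag{A}$$
$$L_f\le\Gamma L_c/\sigma\quad\text{and}\quad\epsilon\le\Gamma/6.\tag{B}$$
Here $C_*\ge6$ is a sufficiently large absolute constant, so $\epsilon\le\Gamma/6$ in both cases. Because $N$ is proportional to $\epsilon^{-2}$ and $6/(n-2)<1$, condition (A) holds for all sufficiently small $\epsilon$.

In Sections 4.1 and 4.2 we also assume that $N$ exceeds a large absolute constant.

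### 4.1 Constrained hard instance

Let $L_0=L_f$ if (A) holds, and $L_0=0$ otherwise. Set
$$\Gamma_0=\frac\Gamma3,\qquad\alpha=L_0+\frac{\Gamma_0L_c}\sigma,\qquad D=\frac{2}{3\alpha}\Big(\Delta_f+\frac{\Gamma_0\Delta_c}\sigma\Big),\qquad\delta=\frac{2\epsilon}\alpha,$$
and let $d=\min\{n-2,\lceil\log N\rceil\}\ge7$. Take $\psi$ from Proposition 1 with $L=1/2$. Its parameter $Q$ satisfies
$$Q=\frac{\alpha(\Delta_f+\Gamma_0\Delta_c/\sigma)}{12\epsilon^2}\in[N/216,\,N].$$

Truncate $\psi$ from below by setting
$$\varphi=D\,S(\psi/D+2)-3D/2.$$
Then $\varphi\ge-3D/2$, $\|\nabla\varphi\|\le\|\nabla\psi\|$, and $\varphi=\psi$ wherever $\psi\ge-D$. The Lipschitz constant of $\nabla\varphi$ is at most
$$\frac12+\frac{3}{2D}\sup\|\nabla\psi\|^2\le\frac12+CQ^{-1/7}\log^4Q\le1.$$

Next we choose a unit vector $\nu\in\mathbb R^n$ and a matrix $U\in\mathbb R^{n\times(d+1)}$ with orthonormal columns orthogonal to $\nu$, such that
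$$\|\nu\|_p\le\sqrt2\,\frac G\Gamma,\qquad\|Uz\|_p\le\sqrt{2d+4}\,\frac G\Gamma\,\|z\|\quad\text{for all }z.\tag{12}$$
For $p\le2$, coordinate vectors suffice.

For $p>2$, take $d+2$ disjoint groups of $s=\lfloor n/(d+2)\rfloor$ coordinates. Together they cover at least $n/2$ coordinates. Every vector $z'$ in the span of their indicator vectors satisfies $\|z'\|_p\le s^{1/p-1/2}\|z'\|$. Let $\nu$ be the normalized indicator of their union, and let the columns of $U$ complete $\nu$ to an orthonormal basis of the span. Then (12) holds.

The instance has $x_0=0$ and
$$f(x)=L_0\,\varphi(U^\top x)+\Gamma_0\,\nu^\top x,\qquad c(x)=\sigma\,\nu^\top x-L_c\,\varphi(U^\top x)-\Delta_c.\tag{13}$$
This is the coupling of [9, Section 4.1]. Spreading the extra variable $\nu^\top x$ over many coordinates allows its slope to be of order $\Gamma$ rather than $G$.

**Lemma 5.** *Every realization of (13) lies in $\mathcal P_p^n$.*

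*Proof.* The smoothness conditions hold because $\nabla\varphi$ is $1$-Lipschitz. Orthogonality gives $\|\nabla c\|\ge\sigma$, and $|c(0)|=\Delta_c$.

A feasible point is obtained by moving along $\nu$. On the feasible set,
$$f=\alpha\,\varphi(U^\top x)+\Gamma_0\Delta_c/\sigma\ge-\Delta_f,$$
while $f(0)=0$. So the initial gap is at most $\Delta_f$.

It remains to check the gradient bound. By (12), $\Gamma_0\|\nu\|_p\le G/2$, which settles the case $L_0=0$. Under (A), use $L_0\delta\le2\epsilon$ and $Q^{3/d}\le e^3N^{3/(n-2)}$ to obtain
$$L_0\|U\nabla\varphi\|_p\le\sqrt{2d+4}\,\frac G\Gamma\cdot2C_0\epsilon\,Q^{3/d}\log^2Q\le CG\,\frac\epsilon\Gamma\,N^{3/(n-2)}\log^3N.$$
This is at most $G/2$ when $C_*$ is large enough. $\square$

### 4.2 Exact residual reduction

Put $g=\|\nabla\varphi(U^\top x)\|$. In a suitable orthonormal pair of directions, $\nabla f(x)$ and $\nabla c(x)$ have coordinates $(L_0g,\Gamma_0)$ and $(-L_cg,\sigma)$. The residual is the distance from the first vector to the line spanned by the second. This gives the identity of [9, Section 4.2]:
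$$\mathcal R_{\rm stat}(x)=\frac{\alpha g}{\sqrt{1+(L_cg/\sigma)^2}}.$$
The right side increases with $g$, and $L_c\delta/\sigma\le2\epsilon/\Gamma_0\le1$. If $\psi(U^\top x)>-D$, then $g\ge\delta$. Hence
$$\psi(U^\top x)>-D\ \Longrightarrow\ \mathcal R_{\rm stat}(x)\ge\sqrt2\,\epsilon.\tag{14}$$

### 4.3 Stationarity lower bound

**Theorem 2.** *Let $p\in[1,\infty]$, $n\ge9$ and $N\ge3$, and suppose that (A) or (B) holds. Then*
$$\mathcal T_\epsilon^{\rm stat}=\Omega\Big(\Big(L_f+\frac{\Gamma L_c}\sigma\Big)\Big(\Delta_f+\frac{\Gamma\Delta_c}\sigma\Big)\epsilon^{-2}\Big),\qquad\Gamma=n^{\max\{0,1/2-1/p\}}G.$$
*The bound already holds for instances with one constraint.*

*Proof.* If $N$ is bounded by an absolute constant, use $\mathcal T_\epsilon^{\rm stat}\ge1$. Otherwise consider the random instance (13), which is admissible by Lemma 5.

One evaluation of $(\psi,\nabla\psi)$ at $U^\top x$ simulates an oracle call at $x$. By (14), an $\epsilon$-stationary query has $\psi(U^\top x)\le-D$. Proposition 1(iii) shows that any method with at most $c_0N/216$ calls succeeds with probability at most $1/4$. $\square$

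**Remark 1.** Take $p=\infty$ and $L_c>0$. For any fixed $\epsilon$, condition (B) holds for all large $n$, so Theorem 2 contains [9, Theorem 3]. If also $\Delta_c>0$, it improves that bound by a factor that grows linearly in $n$. In particular, no dimension-free upper bound exists on this class.

Case (B) does not need the upper bound in Proposition 1(ii) to control the objective, and it could also be derived from [12] using (12) and (13). Case (A) does need it.

### 4.4 Tightness of stationarity bounds

For $p=\infty$, the following result is due to Shi and Wang [9, Theorems 4 and 5]. We repeat their argument in the form needed for general $p$.

**Theorem 3.** *Let $N>0$ and $\epsilon\le\Gamma$. A deterministic method finds an $\epsilon$-stationary point in $O(1+N)$ calls. If $L_c>0$ and $0<\epsilon_c\le\sigma^2/(16L_c)$, then $O(\log\log(\sigma^2/(L_c\epsilon_c)))$ further calls give a point that is also $\epsilon_c$-feasible.*

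*Proof.* Put $\rho=2\Gamma/\sigma$, $\Lambda=L_f+\rho L_c$ and $\Phi=f+\rho\|c\|$. Along the flow $\dot x=-\nabla c(x)^\dagger c(x)$, the constraint value decays like $e^{-t}$. The flow from $x$ therefore converges to a feasible point within distance $\|c(x)\|/\sigma$. Since $f$ is $\Gamma$-Lipschitz, $\Phi\ge f^\star$.

At $x$, take the step $s$ that minimizes
$$\langle\nabla f(x),s\rangle+\rho\|c(x)+\nabla c(x)s\|+\Lambda\|s\|^2.$$
Smoothness gives $\Phi(x+s)\le\Phi(x)-\Lambda\|s\|^2/2$. Hence some step among the first $O(1+N)$ has $\Lambda\|s\|\le\epsilon/6$.

For this step, optimality gives $\nabla f(x)+\nabla c(x)^\top\lambda=-2\Lambda s$, where $\lambda$ is a subgradient of $\rho\|\cdot\|$ at $c(x)+\nabla c(x)s$. Since $\sigma\|\lambda\|\le\Gamma+\epsilon/3<\sigma\rho$, we have $c(x)+\nabla c(x)s=0$. The map $\nabla f+\nabla c^\top\lambda$ is $\Lambda$-Lipschitz, so every point of $B(x,2\|s\|)$ is $\epsilon$-stationary.

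Since $L_c\|s\|\le\sigma/12$, the violation $r_0=\|c(x+s)\|\le L_c\|s\|^2/2$ satisfies $r_0\le\sigma\|s\|/24$ and $L_cr_0/\sigma^2\le1/288$. A minimum-norm Newton step at violation $r$ has length at most $r/\sigma$ and leaves violation at most $L_cr^2/(2\sigma^2)$. Newton's method from $x+s$ thus converges quadratically and travels at most $2r_0/\sigma\le\|s\|$. Its iterates stay in $B(x,2\|s\|)$. $\square$

Thus $\mathcal T_\epsilon^{\rm stat}=\Theta(N)$ under the hypotheses of Theorem 2. We next show that a condition of the form (A) cannot be omitted. The method is a discretization of Ekeland's variational principle [4], related to the trapping methods of [1].

**Proposition 2.** *Let $L_c=0$, $n\ge2$, $N\ge3$ and $\gamma:=\Gamma/\epsilon\ge1$. Put $J=\lceil\log_2(8N)\rceil$. A deterministic method finds a feasible $\epsilon$-stationary point within $1+J(17J\gamma)^{n-1}$ calls. In particular, $\mathcal T_\epsilon^{\rm stat}=o(N)$ as $N\to\infty$ if $\gamma\le N^{1/(n-1)}/\log^3N$.*

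*Proof.* One call reveals the feasible affine space, which has dimension at most $n-1$. Projecting $x_0$ onto it increases $f$ by at most $\Gamma\Delta_c/\sigma$. After restriction and scaling, we must find a point with $\|\nabla F\|\le1$, where $F$ is $\gamma$-Lipschitz, $\nabla F$ is $1$-Lipschitz, and $F(u_0)-\inf F\le N$.

Let $\lambda_j=j/(2J)$ and $E_j=2^{-j}N$. We maintain
$$F(u_j)\le F(u)+\lambda_j\|u-u_j\|+E_j\quad\text{for all }u,\tag{15}$$
which holds for $j=0$.

Given (15), consider the $2\gamma$-Lipschitz function $u\mapsto F(u)+\lambda_{j+1}\|u-u_j\|$. It attains its global minimum in $B(u_j,2JE_j)$. Evaluate it on an $E_j/(4\gamma)$-net of this ball with at most $(17J\gamma)^{n-1}$ points. The best point $u_{j+1}$ minimizes it up to an error $E_{j+1}$. The triangle inequality then gives (15) for $j+1$.

At the end, $\lambda_J=1/2$ and $E_J\le1/8$. If $\|\nabla F(u_J)\|>1$, a gradient step of length $1/2$ lowers $F$ by more than $3/8$. This contradicts (15). $\square$

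Some condition on $n$ is needed as well. For $L_c=0$ and $n\le6$, the same restriction gives an unconstrained problem in at most five variables. There, randomized methods have an exponent of $1/\epsilon$ strictly below two [7, Theorem 4].

## 5 Lower bound for KKT accuracy

The preceding lower and upper bounds all hold on the same class, so they can be combined.

**Corollary 1.** *Assume the hypotheses of Theorem 2. Let $L_c>0$, $\Delta_c\ge\sigma^2/L_c$ and $0<\epsilon_c\le\sigma^2/(16L_c)$. Then*
$$\mathcal T^{\rm KKT}(\epsilon_c,\epsilon)=\Theta\Big(\Big(L_f+\frac{\Gamma L_c}\sigma\Big)\Big(\Delta_f+\frac{\Gamma\Delta_c}\sigma\Big)\epsilon^{-2}+\log\log\frac{\sigma^2}{L_c\epsilon_c}\Big),$$
*and a deterministic method attains this order.*

*Proof.* A method for the joint task solves each separate task. Hence
$$\mathcal T^{\rm KKT}(\epsilon_c,\epsilon)\ge\tfrac12\big(\mathcal T^{\rm feas}_{\epsilon_c}+\mathcal T^{\rm stat}_\epsilon\big).$$
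Theorems 1 and 2 give the lower bound, and Theorem 3 gives the upper bound. The term $L_c\Delta_c/\sigma^2$ is absorbed because it is at most $N$. $\square$

## 6 Conclusion

The dimension factors in the upper bound of Shi and Wang are necessary. For every $n\ge9$, every $\ell_p$ gradient bound and all sufficiently small tolerances, prox-linear steps followed by Newton corrections are optimal up to absolute constants in the parameter ranges above, and randomization does not improve the order. Our results do not settle stationarity in dimensions $n\le8$. They also leave open the exact complexity between the ranges of condition (A) and Proposition 2, when the curvature of the objective dominates.
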